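# Sharp Sample Sizes for Globally Optimal Learning with Structured Elliptical Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust losses are a natural tool for fitting a structured inverse covariance matrix to heavy tailed data, but they make the learning problem non-convex. Wald, Noy, Wiesel and Elidan proved that, with infinite training data, every stationary point of this problem is globally optimal.

We determine how much data this conclusion requires. For their class of losses, any elliptical distribution in dimension $n$ and any fixed linear structure, an effective sample size of order $n^{5/4}$ suffices, although the model may have order $n^2$ parameters. Order $n^{3/2}$ suffices for all structures at once, including those chosen after seeing the data. For Tyler's loss the effective sample size is the number of samples, and we show that both orders are optimal: below them there are correctly specified structures that have sub-optimal local minima with high probability.

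## 1 Introduction

Stock returns, river discharges and many other jointly predicted quantities are both strongly dependent and heavy tailed. Dependence is commonly modeled by linear constraints on the inverse covariance matrix, such as a sparsity pattern or shared parameters. Heavy tails are handled by replacing the Gaussian loss with a robust one, such as Huber's or Tyler's. Each of these steps alone leads to a well understood optimization problem. Taken together they lead to a problem that is in general neither convex nor geodesically convex.

Wald et al. [13] showed that this difficulty disappears in the population limit. If the data are a scale mixture of Gaussians and the structure is correct, all stationary points of the expected loss are multiples of the true inverse covariance. A learner, however, minimizes the empirical loss, and it is this function that must be free of bad local minima.

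In this work we prove global optimality for the empirical loss and find the worst-case sample size up to a constant factor. Concretely, let $M$ be the effective sample size defined in Section 4. For a fixed structure, the probability that a sub-optimal stationary point exists is at most $C(n^{5/4}/M)^2$, where $C$ is an absolute constant. The guarantee covers the whole feasible cone and does not involve the condition number of the true matrix. For Tyler's loss it needs no assumption on the tails.

The exponent $5/4$ is a feature of the problem. Without constraints, Tyler's loss has a unique stationary point up to scale as soon as there are more than $n$ samples. We construct correct constraints under which it has sub-optimal local minima for every larger sample size up to $cn^{5/4}$. If the structure may depend on the data, the sharp order becomes $n^{3/2}$.

## 2 Formal setting

Let $n\ge2$. We observe $z_1,\dots,z_m\in\mathbb R^n$ from the following model.

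**Definition 1** *The sample is elliptical with inverse scatter $\Gamma^*\succ0$ if $z_i=R_i\Gamma^{*-1/2}u_i$, where the $u_i$ are independent and uniform on the unit sphere, and the radii $R_i>0$ are jointly independent of the $u_i$.*

This includes the spherically invariant random vectors of [13]. We condition on the radii throughout, so they may be arbitrary positive numbers.

**Definition 2** *A structure is a linear space $\mathcal V$ of symmetric matrices that contains $\Gamma^*$. Its feasible set is $\mathcal G=\{\Gamma\in\mathcal V:\Gamma\succ0\}$.*

Given a loss $\rho$, the learning problem is

$$\min_{\Gamma\in\mathcal G}\ L(\Gamma)=\frac1m\sum_{i=1}^m\rho\Big(\sqrt{z_i^\top\Gamma z_i}\Big)-\log\det\Gamma .\tag{1}$$

A point of $\mathcal G$ is stationary if the gradient of $L$ there is orthogonal to $\mathcal V$. We call $L$ *benign* on $\mathcal G$ if it attains its minimum, every stationary point is a global minimizer, and any two stationary points are proportional. In that case all stationary points give the same linear regressor $-\Gamma_{yy}^{-1}\Gamma_{yx}$ of labels $y$ on features $x$.

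**Notation** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\Pi_F$ for the orthogonal projection onto $F$. The constants $c,C>0$ and those hidden in $\lesssim$ and $O(\cdot)$ are absolute.

## 3 Related work

*Unstructured elliptical losses:* Existence and uniqueness without constraints are classical [2, 3], and can be explained by geodesic convexity [15]. Franks and Moitra [1] and Lau and Ramachandran [4] gave finite-sample analyses of Tyler's estimator, the latter at the optimal sample size of order $n$. Our condition (10) is a weighted form of the quantum expansion used in [1], and the first bound in (11) is related to the $\infty$-expansion of [4]. In those works the estimator is close to the truth in operator norm. Section 5 shows that this can fail under linear constraints.

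*Structured elliptical losses:* The closest work is [13], from which we take the class of losses and the idea of testing the gradient against two feasible matrices. Zhang, Wiesel and Greco [17] proved global optimality for chordal graphs and convex $\rho$. They observed the same behavior numerically for non-convex losses and non-chordal graphs, and left its analysis open. Vogel and Tyler [12] derived fixed-dimension asymptotics for graphical M-estimators. Yi and Tyler [16] treat geodesically convex constraint sets, a class that does not contain general linear structures.

*Landscapes of empirical risks:* Mei, Bai and Montanari [6] transfer the stationary points of a population risk to the empirical risk on a bounded set, under tail and non-degeneracy assumptions. With $d$ parameters they require at least order $d\log d$ samples, which here can be $n^2\log n$. Zwiernik, Uhler and Richards [18] obtained high-probability concavity results for Gaussian models with linear constraints on the covariance. Wang, Díaz and Jiang [14] showed that a benign population landscape need not transfer when the loss is non-smooth. Our negative examples are smooth, and are caused by the dimension.

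## 4 Globally optimal learning from a finite sample

We work with the following losses.

**Assumption 1** *The function $\rho(\sqrt t)$ has a continuous, positive and non-increasing derivative $\psi$ on $(0,\infty)$. The function $\varphi(t)=t\psi(t)$ is non-decreasing and takes the value $n$.*

The two monotonicity conditions are those of [13], stated without a second derivative. The last condition loses nothing: a stationary point satisfies $\frac1m\sum_i\varphi(z_i^\top\Gamma z_i)=n$, so without it there are none.

Choose $s>0$ with $\frac1m\sum_i\varphi(sR_i^2)=n$, and define the weights and the *effective sample size*

$$a_i=\frac{\varphi(sR_i^2)}{nm},\qquad b_i=na_i,\qquad M=\frac1{\max_ia_i}.\tag{2}$$

By monotonicity these do not depend on the choice of $s$. For Tyler's loss $n\log t^2$ we have $M=m$. For the Student loss $(n+\nu)\log(1+t^2/\nu)$ we have $M\ge mn/(n+\nu)$, whatever the radii. For the generalized Gaussian loss $t^{2\beta}$ we have $M=\sum_iR_i^{2\beta}/\max_iR_i^{2\beta}$. Every admissible loss, including Huber's, has $M\ge\sum_iR_i^2/\max_iR_i^2$.

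After a linear change of coordinates we may and do assume $\Gamma^*=I$ and $s=1$. Put $q_i(\Gamma)=u_i^\top\Gamma u_i$. For each $\Gamma\succ0$ there is a $\tau\in[1/\max_iq_i(\Gamma),1/\min_iq_i(\Gamma)]$ for which the numbers $\beta_i(\Gamma)=\varphi(\tau R_i^2q_i(\Gamma))/m$ sum to $n$. We say that $\tau$ *calibrates* $\Gamma$. As $L(\tau\Gamma)$ is convex in $\log\tau$, such a $\tau$ attains $\bar L(\Gamma)=\min_{\tau>0}L(\tau\Gamma)$. Both $\beta_i$ and $\bar L$ are scale invariant. Let

$$S(\Gamma)=\sum_i\frac{\beta_i(\Gamma)}{q_i(\Gamma)}u_iu_i^\top,\qquad S=S(I)=\sum_ib_iu_iu_i^\top .\tag{3}$$

Call $\Gamma\in\mathcal G$ *critical* if $S(\Gamma)-\Gamma^{-1}\in\mathcal V^\perp$. The critical points are exactly the positive multiples of stationary points, and a stationary point minimizes $L$ on its ray. Hence $L$ is benign if it attains its minimum and all critical points are proportional.

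To compare $\Gamma,\Gamma'\succ0$, with eigenpairs $(\lambda_j,v_j)$ and $(\mu_k,v_k')$, we use Stein's loss

$$D(\Gamma,\Gamma')=\operatorname{tr}(\Gamma'^{-1}\Gamma)-n-\log\det(\Gamma'^{-1}\Gamma)=\sum_{j,k}\Big(\frac{\lambda_j}{\mu_k}-1-\log\frac{\lambda_j}{\mu_k}\Big)(v_j^\top v_k')^2\tag{4}$$

and its symmetrization $J=J(\Gamma,\Gamma')=D(\Gamma,\Gamma')+D(\Gamma',\Gamma)$. Set

$$h(r)=r+r^{-1}-2,\quad r_i=\frac{q_i(\Gamma)}{q_i(\Gamma')},\quad W=\Gamma^{-1/2}(\Gamma-\Gamma')\Gamma'^{-1/2},\quad y_i=\frac{\Gamma^{1/2}u_i}{\sqrt{q_i(\Gamma)}},$$

and define the unit vectors $y_i'$ from $\Gamma'$ in the same way. Direct computation gives

$$J=\operatorname{tr}h(\Gamma'^{-1/2}\Gamma\Gamma'^{-1/2})=\|W\|_F^2,\qquad h(r_i)=(y_i^\top Wy_i')^2\le J.\tag{5}$$

Since $\operatorname{tr}W=\operatorname{tr}\Gamma^{1/2}\Gamma'^{-1/2}-\operatorname{tr}\Gamma^{-1/2}\Gamma'^{1/2}$, we can always rescale $\Gamma$ to make $W$ traceless. From $|r-1|\le\sqrt{h(r)}+h(r)$ we get, for symmetric $G$ and $\|\Gamma'\|\le2$,

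$$|\langle G,\Gamma-\Gamma'\rangle|\le2\|G\|_F\sqrt J+2\|G\|J.\tag{6}$$

We also use the elementary bound $h(xy)\lesssim h(x)+h(y)$, valid for $x>0$ and $y\in[\frac12,2]$.

We now state five auxiliary lemmas, which are proved in the supplementary material. The first compares $L$ with the Gaussian loss $\ell_A(\Gamma)=\langle A,\Gamma\rangle-\log\det\Gamma$.

**Lemma 1** *(a) Suppose $M>n$ and any $n$ of the $u_i$ are linearly independent, as holds almost surely. Then $\bar L(\Gamma)\to\infty$ with the condition number of $\Gamma$, locally uniformly in the $u_i$. In particular, $L$ attains its minimum on $\mathcal G$.*

*(b) For $\Gamma,\Gamma'\in\mathcal G$,*

$$0\le\big[\ell_{S(\Gamma')}(\Gamma)-\ell_{S(\Gamma')}(\Gamma')\big]-\big[\bar L(\Gamma)-\bar L(\Gamma')\big]\le\sum_i\beta_i(\Gamma')h(r_i).\tag{7}$$

*(c) If moreover $\Gamma$ is critical, then*

$$\operatorname{tr}(\Gamma^{-1}\Gamma')\le\sum_i\beta_i(\Gamma')/r_i,\tag{8}$$

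$$J(\Gamma,\Gamma')\le\sum_i\beta_i(\Gamma')h(r_i)-\langle S(\Gamma')-\Gamma'^{-1},\Gamma-\Gamma'\rangle.\tag{9}$$

For $e\in\mathbb R^m$ let $\|e\|_r=(\sum_ia_i|e_i|^r)^{1/r}$. Call a subspace $F\subseteq\mathbb R^n$ *$\theta$-spread* if, for every unit $v\in F$, the vector $(\sqrt n\,u_i^\top v)_i$ can be written as $f+f'$ with $\|f\|_4\lesssim1$ and $\|f'\|_2\lesssim\sqrt\theta$. Such splittings into a flat and a peaky part are familiar in random matrix theory, see e.g. [7]. We also need the expansion condition

$$\sum_ib_i(u_i^\top Zu_i)^2\le\kappa\|Z\|_F^2\quad\text{for all traceless }Z\in\mathbb R^{n\times n}.\tag{10}$$

The sample is *$\delta$-regular* if $\|S-I\|\lesssim\sqrt\delta$, the space $\mathbb R^n$ is $\delta$-spread, and (10) holds with $\kappa=3/4$. This property does not involve $\mathcal V$.

**Lemma 2** *Let $n/M\le\delta\le1$. The sample is $\delta$-regular with probability at least $1-Ce^{-cM\delta}-n^2e^{-cM/n}$. Condition (10) holds with $\kappa=4\delta$ with probability at least $1-Cn^2(n\delta)^{-4}$. If the rows of a matrix $N$ lie in a $\theta$-spread subspace and $p_i=|Nu_i|^2$, then for all $e\in\mathbb R^m$*

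$$\sum_ib_i|e_i|p_i\lesssim(\|e\|_2+\theta\|e\|_\infty)\|N\|_F^2,\qquad\sum_ib_i\min(p_i,p_i^2)\lesssim\frac{\|N\|_F^4}n+\theta\|N\|_F^2.\tag{11}$$

The next lemma locates all critical points, with no a priori bound on their condition numbers.

**Lemma 3** *There is an absolute $c_0>0$ with the following property. Let the sample be $\delta$-regular with $\delta\le c_0$. Let $\Gamma_0\in\mathcal G$ satisfy $\operatorname{tr}\Gamma_0=n$, $\|\Gamma_0-I\|\le c_0$ and $S(\Gamma_0)-\Gamma_0^{-1}\in G+\mathcal V^\perp$, where $\|G\|\le c_0$. Then every critical $\Gamma$ of trace $n$ has $J(\Gamma,\Gamma_0)\lesssim\|G\|_F^2$.*

This bound allows a critical point to have a few very large or very small eigenvalues. These are the only obstacle to uniqueness. For a constant $\gamma>0$, define

$$P(\Gamma)=\sum_{j:\,|\log\lambda_j|>\gamma}(1+\lambda_j)v_jv_j^\top,\qquad p_i(\Gamma)=u_i^\top P(\Gamma)u_i,\qquad X(\Gamma)=\sum_ib_i\min\big(p_i(\Gamma),p_i(\Gamma)^2\big).$$

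**Lemma 4** *There are absolute constants $\gamma,\eta\in(0,\frac1{10}]$ with the following property. Suppose $\|S\|\le2$ and (10) holds with $\kappa=3/4$. Let $\Gamma,\Gamma'$ be critical, with $X(\Gamma')\le\eta$. Then:*

*(a) $J(\Gamma,\Gamma')\lesssim\sum_{i:\,|\log q_i(\Gamma')|\le3\gamma}b_ih(r_i)$.*

*(b) If also $X(\Gamma)\le\eta$, then $\Gamma$ and $\Gamma'$ are proportional.*

We fix this $\gamma$ from now on. If $|\log\lambda|>\gamma$ and $|\log\mu|\le\gamma/2$, then $\lambda/\mu-1-\log(\lambda/\mu)\gtrsim1+\lambda$. So if a subspace $F$ contains all eigenvectors of $\Gamma'$ with $|\log\mu_k|>\gamma/2$, Equation (4) gives

$$\|P(\Gamma)^{1/2}(I-\Pi_F)\|_F^2\lesssim D(\Gamma,\Gamma').\tag{12}$$

This already yields a guarantee that is uniform over structures.

**Corollary 1** *Let $\rho$ satisfy Assumption 1 and let $M\ge Cn^{3/2}$. With probability at least $1-Cn^2e^{-cM/n}$, the loss $L$ is benign for all structures simultaneously.*

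**Proof** Take $\delta=\varepsilon n^{-1/2}$ with a small constant $\varepsilon$. By Lemma 2 the sample is $\delta$-regular with the stated probability. Let $\Gamma$ be critical for some structure, with trace $n$. Lemma 3 with $\Gamma_0=I$ and $G=S-I$ gives $J(\Gamma,I)\lesssim n\delta$. By (12) with $F=\{0\}$ we have $\operatorname{tr}P(\Gamma)\lesssim n\delta$, and (11) gives $X(\Gamma)\lesssim n\delta^2=\varepsilon^2$. Lemmas 4(b) and 1(a) finish the proof. ∎

For a fixed structure we can do better by using two reference points in place of $I$. The first absorbs the first-order sampling error, which reduces the total size of the outlying eigenvalues from $n\delta$ to $n\delta^2$. That alone would give the order $n^{4/3}$, because the outlying eigenvectors might align with a few samples. The second reference point rules out such alignment. It is a Gaussian estimate, built so that it does not change when samples are rotated into one another.

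**Lemma 5** *Fix a structure and $\varepsilon\in(0,1)$. Let $\delta=(\varepsilon/n)^{1/4}$, $n\ge n_0(\varepsilon)$ and $M\ge n/\delta$. Outside an event of probability $C_\varepsilon(n^{-1/2}+n^{5/2}/M^2)$, the sample is $\delta$-regular, (10) holds with $\kappa=4\delta$, and there are $\Gamma_0,\Gamma_1\in\mathcal G$, a symmetric matrix $S_1$ and a subspace $F$ such that:*

*(a) $\Gamma_0$ meets the conditions of Lemma 3, with $\|\Gamma_0-I\|\le n^{-1/10}$ and $\|G\|_F^2\lesssim n\delta^2$.*

*(b) $S_1-\Gamma_1^{-1}\in\mathcal V^\perp$ and $\operatorname{tr}(\Gamma_1-2I)_+\lesssim n\delta^2$. The matrix $\Delta=S_1-S(\Gamma_0)$ has $\|\Delta\|\lesssim\delta$ and $\|\Delta\|_F^2\lesssim n\delta^3$.*

*(c) $F$ is $\delta^2$-spread and contains every eigenvector of $\Gamma_1$ whose eigenvalue $\mu$ has $|\log\mu|>\gamma/2$.*

*The hidden constants do not depend on $\varepsilon$.*

We can now prove the main result.

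**Theorem 1** *There is an absolute constant $C$ such that, for every $n\ge2$, every elliptical sample, every $\rho$ satisfying Assumption 1 and every fixed structure,*

$$\Pr\big(L\text{ is not benign on }\mathcal G\ \big|\ R_1,\dots,R_m\big)\le C\Big(\frac{n^{5/4}}M\Big)^2.$$

**Proof** When $M$ is in the range of Corollary 1, the claim follows from $n^2e^{-cM/n}\lesssim n^7/M^5\lesssim n^{5/2}/M^2$. When $M/n^{5/4}$ is below any given constant, it is trivial. We may therefore assume that $M\lesssim n^{3/2}$ and that $M/n^{5/4}$, and hence $n$, is large. Then $n^{-1/2}\lesssim n^{5/2}/M^2$, so it suffices to show that $L$ is benign on the event of Lemma 5 for a small absolute $\varepsilon=n\delta^4$. Normalize all critical points to have trace $n$, and write $q_i^0=q_i(\Gamma_0)$ and $S_0=S(\Gamma_0)$.

*Step 1: bounds for all critical points.* Let $\Gamma$ be critical. Lemma 3 and (12) give $J(\Gamma,\Gamma_0)\lesssim n\delta^2$ and $\operatorname{tr}P(\Gamma)\lesssim n\delta^2$. We claim that

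$$\sum_ib_i\,h\big(q_i(\Gamma)/q_i^0\big)\lesssim n\delta^3.\tag{13}$$

Let $A=\Gamma_0^{-1/2}\Gamma\Gamma_0^{-1/2}$, let $Q$ project onto its eigenspaces with eigenvalues outside $[\frac12,2]$, and set

$$Z=\Gamma_0^{1/2}(A-I)(I-Q)\Gamma_0^{1/2},\qquad Y=\Gamma_0^{1/2}h(A)Q\,\Gamma_0^{1/2}.$$

By (5), $\|Z\|_F^2+\operatorname{tr}Y\lesssim n\delta^2$. Outside $[\frac12,2]$ we have $|\lambda-1|\le2h(\lambda)$, so $-2Y\preceq\Gamma-\Gamma_0-Z\preceq2Y$. As $\Gamma$ and $\Gamma_0$ have equal traces, $|\operatorname{tr}Z|\le2\operatorname{tr}Y$.

Put $r_i=q_i(\Gamma)/q_i^0$, $\zeta_i=q_i(Z)/q_i^0\in[-\frac12,1]$ and $t_i=q_i(Y)/q_i^0$, so that $|r_i-1-\zeta_i|\le2t_i$. If $t_i\le\frac18$, then $r_i\ge\frac14$ and $h(r_i)\lesssim\zeta_i^2+t_i^2$. Otherwise, Jensen's inequality over the spectrum of $A$ gives $h(r_i)\le\frac12+t_i$. In both cases $h(r_i)\lesssim\zeta_i^2+\min(t_i,t_i^2)$. By (10) and (11), the sum in (13) is at most a constant times

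$$\delta\|Z\|_F^2+(\operatorname{tr}Z)^2/n+(\operatorname{tr}Y)^2/n+\delta\operatorname{tr}Y\lesssim n\delta^3 .$$

*Step 2: if $\Gamma$ is critical and $\bar L(\Gamma)-\min L\lesssim n\delta^3$, then $X(\Gamma)\lesssim\varepsilon$.* Apply (7) to the pairs $(\Gamma,\Gamma_0)$ and $(\Gamma_1,\Gamma_0)$. Since $\beta_i(\Gamma_0)\le2b_i$, Equation (13) gives

$$\ell_{S_0}(\Gamma)-\ell_{S_0}(\Gamma_1)\le\bar L(\Gamma)-\bar L(\Gamma_1)+Cn\delta^3\le C'n\delta^3.$$

Because $S_1-\Gamma_1^{-1}\in\mathcal V^\perp$, it follows that

$$D:=D(\Gamma,\Gamma_1)=\ell_{S_1}(\Gamma)-\ell_{S_1}(\Gamma_1)\le C'n\delta^3+\langle\Delta,\Gamma-\Gamma_1\rangle .$$

Split both matrices spectrally using $\lambda=\min(\lambda,2)+(\lambda-2)_+$. We have

$$\big(\min(\lambda,2)-\min(\mu,2)\big)^2\le4\min\big(1,\log^2(\lambda/\mu)\big)\lesssim\lambda/\mu-1-\log(\lambda/\mu).$$

By (4), the two truncated matrices therefore differ by $O(\sqrt D)$ in Frobenius norm. The two remainders are positive semidefinite with traces $O(n\delta^2)$. Lemma 5(b) gives $D\lesssim n\delta^3+\sqrt{n\delta^3D}$, that is, $D\lesssim n\delta^3$.

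By (12), $\|P(\Gamma)^{1/2}(I-\Pi_F)\|_F^2\lesssim n\delta^3$, while $\|P(\Gamma)^{1/2}\Pi_F\|_F^2\lesssim n\delta^2$ by Step 1. Apply (11) to the first matrix with $\theta=\delta$ and to the second with $\theta=\delta^2$:

$$X(\Gamma)\lesssim\frac{(n\delta^3)^2}n+\delta\cdot n\delta^3+\frac{(n\delta^2)^2}n+\delta^2\cdot n\delta^2\lesssim n\delta^4=\varepsilon .$$

*Step 3: Step 2 applies to every critical point.* By Lemma 1(a), $\bar L$ has a minimizer $\hat\Gamma$. It is critical, and $X(\hat\Gamma)\le\eta$ by Step 2. For any critical $\Gamma$, Lemma 4(a), the bound on $h(xy)$ and (13) give

$$J(\Gamma,\hat\Gamma)\lesssim\sum_ib_ih\big(q_i(\Gamma)/q_i^0\big)+\sum_ib_ih\big(q_i(\hat\Gamma)/q_i^0\big)\lesssim n\delta^3 .$$

By the first inequality in (7) and criticality of $\hat\Gamma$, we have $\bar L(\Gamma)-\bar L(\hat\Gamma)\le D(\Gamma,\hat\Gamma)\lesssim n\delta^3$. Step 2 now gives $X(\Gamma)\le\eta$ when $\varepsilon$ is small enough. By Lemma 4(b), $\Gamma=\hat\Gamma$. ∎

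**Optimization via minimization majorization** The algorithm of [13] repeatedly minimizes a reweighted Gaussian loss that majorizes $L$ and is tangent to it at the current iterate. A limit point of the iterates in $\mathcal G$ minimizes its own majorant, so it is stationary. On the event of Theorem 1, every such limit point is a global minimizer of (1), whatever the initialization.

## 5 Optimality of the sample sizes

We now show that neither $n^{5/4}$ nor $n^{3/2}$ can be lowered. Both constructions use a constraint that turns the sampling error of a large block into two large diagonal entries. The robust loss then gains by enlarging either entry at the expense of the other.

**Theorem 2** *Let $\rho$ be Tyler's loss. There is an absolute $c>0$ such that, in each of the following cases, $L$ has a local minimizer on $\mathcal G$ that is not global, with probability tending to one as $n\to\infty$.*

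*(a) $n<m\le cn^{5/4}$, for a suitable structure that depends only on $n$, $m$ and $\Gamma^*$.*

*(b) $n<m\le cn^{3/2}$, for a suitable three-dimensional structure that depends on the sample.*

**Proof** Take $\Gamma^*=I$. Up to a constant, $L(\Gamma)=\frac nm\sum_i\log q_i(\Gamma)-\log\det\Gamma$. Write $u_i=(u_i',u_i'')$ with $u_i''\in\mathbb R^2$. The polar angles $\alpha_i$ of the $u_i''$ are uniform and independent of $(u_i')_i$.

In both cases $\mathcal V=\mathcal V^\circ+\mathbb RK$, where $K=\operatorname{diag}(0,\dots,0,1,-1)$. The space $\mathcal V^\circ$ contains $I$, consists of block diagonal matrices whose last block is $\lambda I_2$, and depends at most on $(u_i')_i$. On $\mathcal V^\circ$ the loss does not involve the angles, so we can choose a minimizer $\Gamma^\circ$ there as a measurable function of $(u_i')_i$. We first show that its entry $\lambda$ is large.

*A test matrix.* Let $p=\lfloor n/2\rfloor-1$ in (a) and $p=n-2$ in (b). Let $u_i^{(1)}$ consist of the first $p$ coordinates of $u_i$, and set

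$$v_i=\frac{u_i^{(1)}}{|u_i^{(1)}|},\quad t_i=1+n|u_i''|^2,\quad Z=\sum_it_i\Big(v_iv_i^\top-\frac{I_p}p\Big),\quad\omega=\frac mn+\log n .$$

With probability tending to one, $\max_it_i\lesssim\log n$, $\sum_it_i^2\lesssim m$, $\min_i|u_i^{(1)}|^2\ge\frac14$, $\|S\|\lesssim1$, and at least half of the indices have $n|u_i''|^2\ge1$. The last claim uses $\Pr(n|u_i''|^2\ge1)\to e^{-1/2}>\frac12$.

The $v_i$ are uniform and independent of the $t_i$. For a fixed unit $w$, the variables $(v_j^\top w)^2-1/p$ are centered with sub-exponential norm $O(1/n)$. By Bernstein's inequality, $|\sum_{j\ne i}t_j((v_j^\top v_i)^2-1/p)|\le\frac14$ except with probability $2e^{-c\sqrt n}$. Likewise $|w^\top Zw|\le C\omega$ except with probability $2e^{-3n}$. A union bound over $i$ and over a $\frac14$-net of vectors $w$ gives

$$\tfrac12t_i\le v_i^\top Zv_i\le2t_i,\qquad\|Z\|_F^2=\sum_it_iv_i^\top Zv_i\lesssim m,\qquad\|Z\|\lesssim\omega .$$

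Write $S(\Gamma^\circ)=\sum_ic_iu_iu_i^\top$, with leading $p\times p$ block $S^{(1)}$ and last $2\times2$ block $S^{(3)}$. Put $T=\frac1n\sum_ic_it_i$. Stationarity in the direction $I$ gives $\sum_ic_i=\operatorname{tr}\Gamma^{\circ-1}$. Hence

$$\langle Z,S^{(1)}\rangle\ge nT/8,\qquad\operatorname{tr}S^{(3)}\le T,\qquad\operatorname{tr}\Gamma^{\circ-1}=\sum_ic_i\le nT.\tag{14}$$

*The structure for (a).* Let $p'=n-2-p$ and $k=\omega/\theta$, where $\theta$ is a small constant. Define

$$\mathcal V^\circ=\big\{\operatorname{diag}(A,xI_{p'},\lambda I_2):\ A=A^\top\in\mathbb R^{p\times p},\ \operatorname{tr}A-px=k(\lambda-x)\big\}.$$

Scale $\Gamma^\circ$ so that $x=1$. Then $T\ge p'/n\ge\frac13$. With a Lagrange multiplier $\mu$, and with the superscript $(2)$ denoting the middle block, stationarity reads

$$A^{-1}=S^{(1)}+\mu I,\qquad\operatorname{tr}S^{(2)}=p'+\mu(p-k),\qquad\operatorname{tr}S^{(3)}=2/\lambda+\mu k .$$

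The third equation gives $\mu\le T/k$. With probability tending to one, $|u_i^{(1)}|^2\le\frac p{p'}|u_i^{(2)}|^2+n^{-1/3}$ for all $i$. As $k\le n^{1/3}$ for large $n$, the first two equations give

$$\operatorname{tr}A^{-1}\le p+2pT/k+n^{2/3}T\le p+2\theta nT/\omega.$$

Suppose $\lambda\le\theta^2n/\omega^2$. Then $\operatorname{tr}A\le p+\theta n/\omega$, and so $\operatorname{tr}h(A)\le5\theta nT/\omega$. Since $Z$ is traceless, (14) and (6) yield

$$\frac{nT}8\le\langle Z,A^{-1}-I\rangle\lesssim\sqrt{m\cdot\theta nT/\omega}+\theta nT\lesssim\sqrt\theta\,nT .$$

This is false for a small absolute $\theta$, which we now fix. Thus $\lambda\gtrsim n/\omega^2$. As $\operatorname{tr}\Gamma^\circ\le n+(k+2)\lambda$, we obtain $\lambda/\operatorname{tr}\Gamma^\circ\gtrsim\epsilon$ with $\epsilon=\omega^{-2}$.

*The structure for (b).* Let $\mathcal V^\circ$ be spanned by $I$ and $N=\operatorname{diag}(-Z,\frac n{16}I_2)$. Since $Z$ is traceless, we may scale so that $\Gamma^\circ=I+xN$. Its leading block $A=I-xZ$ has $\operatorname{tr}A^{-1}\ge p$, so again $T\ge\frac13$. Stationarity in the direction $N$ gives

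$$x\operatorname{tr}(Z^2A^{-1})=\langle Z,A^{-1}\rangle=\langle Z,S^{(1)}\rangle-\tfrac n{16}\big(\operatorname{tr}S^{(3)}-2/\lambda\big)\ge n/48 .$$

Hence $x>0$, and either $x\ge1/(2\|Z\|)$ or $2x\|Z\|_F^2\ge n/48$. In both cases $x\gtrsim1/\omega$. Since $\lambda=1+xn/16$ and $\operatorname{tr}\Gamma^\circ=p+2\lambda$, we obtain $\lambda/\operatorname{tr}\Gamma^\circ\gtrsim\epsilon$ with $\epsilon=\omega^{-1}$.

*Two local minima.* In both (a) and (b), $m\epsilon^2\to\infty$, and $n\epsilon^2$ exceeds any prescribed constant when $c$ is small and $n$ is large. Let $s_i=\lambda|u_i''|^2/q_i(\Gamma^\circ)\in[0,1]$ and $Y=\frac nm\sum_is_i^2$. These depend only on $(u_i')_i$. The average of the $q_i(\Gamma^\circ)$ is at most $\|S\|\operatorname{tr}\Gamma^\circ/n$, and three quarters of them are at most four times the average. So a quarter of the indices have $s_i\gtrsim\epsilon$, and $Y\gtrsim n\epsilon^2$.

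Put $\zeta_i=s_i\cos2\alpha_i$. Using $\log(1+x)\le x-x^2/4$ for $|x|\le\frac12$,

$$L\big(\Gamma^\circ\pm\tfrac\lambda2K\big)-L(\Gamma^\circ)\le\pm\frac n{2m}\sum_i\zeta_i-\frac n{16m}\sum_i\zeta_i^2+\log\frac43 .$$

Given $(u_i')_i$, the sums $\frac nm\sum_i\zeta_i$ and $\frac nm\sum_i\zeta_i^2$ have means $0$ and $Y/2$ and variances at most $nY/m$. By Chebyshev's inequality, except with probability $O(1/(m\epsilon^2))$, the right side is at most $-Y/128+\log\frac43<0$ for both signs.

The hyperplane $\mathcal V^\circ$ cuts $\mathcal G$ into two halves. By Lemma 1(a), $L$ attains its minimum on each closed half, and we have just shown that neither minimum lies on the hyperplane. Each open half therefore contains a local minimizer of $L$ on $\mathcal G$.

*One of them is not global.* Fix all the data except $\alpha_1$. By Lemma 1(a), $\min_{\mathcal G}L$ is locally Lipschitz in $\alpha_1$ wherever the data are in general position. It is thus almost surely differentiable at the observed $\alpha_1$. At such a point its derivative equals $\partial L(\Gamma)/\partial\alpha_1$ for every global minimizer $\Gamma$, and

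$$\frac{\partial L(\Gamma)}{\partial\alpha_1}=-\frac nm\,\frac{|u_1''|^2\sin2\alpha_1}{q_1(\Gamma)}\,\langle K,\Gamma\rangle .$$

Almost surely this has opposite signs on the two open halves, so they cannot both contain a global minimizer. ∎

## 6 Conclusion and future work

Global optimality for structured elliptical losses does not require infinite data, or even as many samples as parameters. An effective sample size of order $n^{5/4}$ suffices for any fixed structure, and order $n^{3/2}$ suffices for any data-dependent structure that contains the truth. Tyler's loss shows that both orders are optimal over the class of losses and structures considered here.

Particular losses and structures can need fewer samples. Our fixed counterexample ties parameters together, and we do not know whether order $n$ suffices for every pure sparsity pattern. It would also be useful to bound the number of minimization majorization steps, and to treat misspecified structures and contaminated samples.

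# Supplementary Material

We use the following standard inequalities.

- *Concentration* [5, 8]. A 1-Lipschitz function of any number of independent uniform unit vectors in $\mathbb R^k$, $k\ge2$, exceeds its mean by $t$ with probability at most $e^{-ckt^2}$. For independent standard Gaussians the bound is $e^{-t^2/2}$.
- *Bernstein* [11]. For independent centered $\xi_i$ with sub-exponential norms $O(1)$, $\Pr(|\sum_iw_i\xi_i|>t)\le2\exp(-c\min(t^2/\sum_iw_i^2,\ t/\max_i|w_i|))$.
- *Matrix Chernoff and Bernstein* [9, 10]. Let $Y_i$ be independent symmetric $d\times d$ matrices with $\|Y_i\|\le\Lambda$. If $Y_i\succeq0$ and $\|\sum_i\mathbb EY_i\|\le\mu\le t$, then $\Pr(\|\sum_iY_i\|\ge t)\le d\,e^{(t-\mu)/\Lambda}(\mu/t)^{t/\Lambda}$. If $\mathbb EY_i=0$ and $\|\sum_i\mathbb EY_i^2\|\le v$, this probability is at most $2d\exp(-t^2/(2v+2\Lambda t/3))$.

## 1 Proof of Lemma 1

**Part (b):** Inequalities (7)–(9) are invariant under a common rescaling of $\Gamma$ and $\Gamma'$, so assume that $1$ calibrates $\Gamma'$. Write $\beta_i'=\beta_i(\Gamma')$. The function $\rho(\sqrt t)$ is convex in $\log t$ and concave in $t$. Its two tangent bounds give

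$$\sum_i\beta_i'\log r_i-\log\det(\Gamma'^{-1}\Gamma)\le L(\Gamma)-L(\Gamma')\le\sum_i\beta_i'(r_i-1)-\log\det(\Gamma'^{-1}\Gamma).\tag{15}$$

The left side is invariant under scaling $\Gamma$, so both bounds hold for $\bar L(\Gamma)-\bar L(\Gamma')$. The right side equals $\ell_{S(\Gamma')}(\Gamma)-\ell_{S(\Gamma')}(\Gamma')$. Since $r-1-\log r\le h(r)$, we obtain (7).

**Part (c):** Let $\tau$ calibrate $\Gamma$. The differences $\beta_i(\Gamma)-\beta_i'$ sum to zero, and each is zero or has the sign of $\tau r_i-1$. Hence

$$\sum_i(\beta_i(\Gamma)-\beta_i')/r_i=\sum_i(\beta_i(\Gamma)-\beta_i')(1/r_i-\tau)\le0.$$

Criticality gives $\operatorname{tr}(\Gamma^{-1}\Gamma')=\langle S(\Gamma),\Gamma'\rangle=\sum_i\beta_i(\Gamma)/r_i$, and (8) follows. For (9), add the identity

$$\operatorname{tr}(\Gamma'^{-1}\Gamma)-2n=\sum_i\beta_i'(r_i-2)-\langle S(\Gamma')-\Gamma'^{-1},\Gamma-\Gamma'\rangle.$$

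**Part (a):** This is a weighted form of the classical existence argument [2, 3]. For $j\ge1$, a $j$-dimensional subspace $U$ is orthogonal to at most $n-j$ of the $u_i$. By compactness there is a $\chi>0$, locally uniform in the data, such that for every $j$ and $U$ at most $n-j$ indices have $|\Pi_Uu_i|^2<\chi$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Gamma$. Taking $U$ to be the span of the top $j$ eigenvectors, we get $q_i(\Gamma)\ge\chi\lambda_j$ for indices of total $b$-weight at least $n-(n-j)n/M$. Summation by parts gives

$$\sum_ib_i\log q_i(\Gamma)-\log\det\Gamma\ge n\log\chi+\Big(1-\frac nM\Big)\sum_{j<n}(n-j)\log\frac{\lambda_j}{\lambda_{j+1}} .$$

By (15) with $\Gamma'=I$, this is a lower bound for $\bar L(\Gamma)-\bar L(I)$. As $\bar L$ is continuous and scale invariant, it attains its minimum. ∎

## 2 Proof of Lemma 2

**A splitting principle:** Let $v\mapsto x(v)\in\mathbb R^m$ be a random linear map on a $d$-dimensional space. Suppose that for each unit $v$ we have $\mathbb E\|x(v)\|_4\lesssim1$. Suppose also that each function of $x(v)$ that is 1-Lipschitz for $\|\cdot\|_2$ exceeds its mean by $t$ with probability at most $e^{-t^2/\varsigma}$. We claim that if $d\varsigma\lesssim\theta$, then with probability at least $1-e^{-\theta/\varsigma}$ every unit $v$ has

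$$x(v)=f+f',\qquad\|f\|_4\lesssim1,\qquad\|f'\|_2\lesssim\sqrt\theta.$$

Indeed, the seminorm $\mathcal N(x)=\min_{f+f'=x}(\|f\|_4+\theta^{-1/2}\|f'\|_2)$ is at most $\|x\|_4$ and is $\theta^{-1/2}$-Lipschitz. So $\Pr(\mathcal N(x(v))>C+t)\le e^{-t^2\theta/\varsigma}$. Take $t$ to be a large constant and a union bound over a $\frac12$-net of size $5^d$. The supremum over the sphere is at most twice the maximum over the net.

**The probability bounds:** For $x(v)=(\sqrt n\,u_i^\top v)_i$ we have $\mathbb E\|x(v)\|_4^4\le3$, and concentration allows $\varsigma=C/M$. Thus $\mathbb R^n$ is $\delta$-spread except with probability $e^{-cM\delta}$. Bernstein's inequality and a $\frac14$-net give $\|S-I\|\lesssim\sqrt\delta$ except with probability $2e^{-M\delta}$.

The best $\kappa$ in (10) is the norm of the operator $\sum_ib_i\Phi_i\otimes\Phi_i$, where $\Phi_i=u_iu_i^\top-I/n$. Its summands have norm at most $n/M\le\delta$. For symmetric traceless $Z$,

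$$\mathbb E(u_i^\top Zu_i)^2=\frac{2\|Z\|_F^2}{n(n+2)},\tag{16}$$

so its mean has norm $2/(n+2)$. Apply the matrix Chernoff inequality with $(\mu,t,\Lambda)=(\frac12,\frac34,\frac nM)$, and then with $(\frac2n,4\delta,\delta)$. The second claimed bound is trivial when $4\delta<2/n$.

**The bounds (11):** Split each row of $N$ and sum the squares. By Minkowski's inequality, $np_i\le w_i+w_i'$ for non-negative vectors with $\|w\|_2\lesssim\|N\|_F^2$ and $\|w'\|_1\lesssim\theta\|N\|_F^2$. The first bound follows from Hölder's inequality. The second follows from $\min(p_i,p_i^2)\le4w_i^2/n^2+2w_i'/n$. ∎

## 3 Proof of Lemma 3

We first show that a critical point barely moves most sample directions, and then use this to make (9) a contraction.

**The vectors $y_i$ are close to $u_i$ on average:** The $y_i$ do not depend on the scale of $\Gamma$. Choose the scale so that $B=\Gamma^{-1/2}=I+Z$ with $\operatorname{tr}Z=0$, and write $q_i=q_i(\Gamma)$. Jensen's inequality gives $q_i^{-1/2}\le u_i^\top Bu_i$. By (8) with $\Gamma'=I$ and by (10),

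$$n+\|Z\|_F^2=\operatorname{tr}B^2\le\sum_i\frac{b_i}{q_i}\le\sum_ib_i(1+u_i^\top Zu_i)^2\le n+2\langle S-I,Z\rangle+\tfrac34\|Z\|_F^2 .$$

Hence $\|Z\|_F^2\le64\|S-I\|_F^2\lesssim n\delta$, and $\sum_ib_i|Bu_i-u_i|^2=\langle S,Z^2\rangle\lesssim n\delta$. Since $y_i^\top Bu_i=q_i^{-1/2}$, we also have

$$\sum_ib_i\big|Bu_i-q_i^{-1/2}y_i\big|^2=\langle S,B^2\rangle-\sum_i\frac{b_i}{q_i}\le\langle S-I,B^2\rangle\lesssim n\sqrt\delta .$$

Unit vectors satisfy $|y-u|\le2|ty-u|$ for every $t>0$. So $e_i=|y_i-u_i|^2\le4$ has $\|e\|_1\lesssim\sqrt\delta$, and therefore $\|e\|_2\lesssim\delta^{1/4}$.

**Contraction:** Take $\Gamma'=\Gamma_0$, and now scale $\Gamma$ so that $\operatorname{tr}W=0$. The ratio $\varphi(xt)/\varphi(t)$ lies between $1$ and $x$, so $\beta_i(\Gamma_0)/q_i(\Gamma_0)=(1+O(c_0))b_i$. With $W_0=W\Gamma_0^{1/2}$, Equation (5) gives

$$\sum_i\beta_i(\Gamma_0)h(r_i)\le(1+O(c_0))\sum_ib_i(y_i^\top W_0u_i)^2.$$

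Expand

$$y_i^\top W_0u_i=u_i^\top Wu_i+u_i^\top(W_0-W)u_i+(y_i-u_i)^\top W_0u_i .$$

The $b$-weighted sums of squares of these three terms are at most $\frac34J$, $O(c_0^2)J$ and $O(\delta^{1/4})J$. Here we used (10), the bound $\|S\|\le2$, and (11), respectively. For small $c_0$ we conclude that $\sum_i\beta_i(\Gamma_0)h(r_i)\le\frac45J$. Then (9) and (6) give $J/5\le2\|G\|_F\sqrt J+2c_0J$, so $J\lesssim\|G\|_F^2\le c_0^2n$.

It remains to restore the trace. By (6), $|\operatorname{tr}\Gamma-n|\lesssim\sqrt{nJ}$, so the required factor is $\tau=1+O(\sqrt{J/n})\in[\frac12,2]$. By (5) and the bound on $h(xy)$, $J(\tau\Gamma,\Gamma_0)\lesssim J+nh(\tau)\lesssim J$. ∎

## 4 Proof of Lemma 4

In this proof hidden constants do not depend on $\gamma$. Set $\eta=\gamma^3/8$, and write $q_i,p_i$ for the quantities of $\Gamma$ and $q_i',p_i',\beta_i'$ for those of $\Gamma'$.

**Part (a):** Let $T'=\{i:p_i'>\gamma\}$. From $e^{-\gamma}(1-p_i')\le q_i'\le e^\gamma+p_i'$ we get

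$$|\log q_i'|\le3\gamma\ \text{ for }i\notin T',\qquad\sum_{i\in T'}b_i(1+q_i')\le4X(\Gamma')/\gamma^2\le\gamma/2 .$$

Let $\tau$ calibrate $\Gamma'$. If $\tau\le e^{3\gamma}$, the bound $\beta_i'\le b_i\max(1,\tau q_i')$ gives $\beta_i'\le e^{6\gamma}b_i$ outside $T'$ and $\sum_{T'}\beta_i'\le\gamma$. If $\tau>e^{3\gamma}$, then $\beta_i'\ge b_i$ outside $T'$. As both families sum to $n$, we then have

$$\sum_{i\notin T'}(\beta_i'-b_i)+\sum_{i\in T'}\beta_i'=\sum_{i\in T'}b_i\le\gamma.$$

The last term of (9) vanishes because $\Gamma'$ is critical. Using $h(r_i)\le J$, in both cases we obtain

$$J\le e^{6\gamma}\sum_{i\notin T'}b_ih(r_i)+\gamma J,\tag{17}$$

which proves (a).

**Part (b):** Define $T$ from $\Gamma$ in the same way. Apply (17) to the multiple of $\Gamma$ for which $\operatorname{tr}W=0$. The rescaling does not change $y_i$, and we keep $q_i,p_i,T$ for the original $\Gamma$. Removing the indices in $T$ costs $O(\gamma)J$, so

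$$J\le(1+O(\gamma))\sum_{i\notin T\cup T'}b_i\big(u_i^\top\Gamma^{1/2}W\Gamma'^{1/2}u_i\big)^2 .$$

Write $\Gamma^{1/2}=B+N$, where $N=\sum_{|\log\lambda_j|>\gamma}(\sqrt{\lambda_j}-1)v_jv_j^\top$. Then $\|B-I\|\le\gamma$ and $|Nu_i|^2\le p_i$. Split $\Gamma'^{1/2}=B'+N'$ likewise. Over $i\notin T\cup T'$, the four resulting terms have the following $b$-weighted sums of squares.

- The term $u_i^\top BWB'u_i$ gives at most $(\frac34+O(\gamma))J$, by (10) and $\|BWB'-W\|_F\lesssim\gamma\sqrt J$.
- The term $u_i^\top NWB'u_i$ gives at most $\gamma\sum_ib_i|WB'u_i|^2\lesssim\gamma J$, and $u_i^\top BWN'u_i$ is handled symmetrically.
- The term $u_i^\top NWN'u_i$ gives at most $J\sum_{i\notin T\cup T'}b_ip_ip_i'\le J\sqrt{X(\Gamma)X(\Gamma')}\le\eta J$.

By the triangle inequality, $J\le(\frac34+O(\sqrt\gamma))J$. For a small absolute $\gamma$ this forces $W=0$. ∎

## 5 Proof of Lemma 5

Regularity and (10) follow from Lemma 2. Below we discard finitely many further events of probability at most $C_\varepsilon n^{-1/2}$ without comment.

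Call a symmetric matrix *minor* if its operator norm is $O(\delta)$ and its traceless part has squared Frobenius norm $O(n\delta^3)$. A minor matrix has squared Frobenius norm $O(n\delta^2)$. We will use the implication

$$\|e\|_2\lesssim\delta,\quad\|e\|_\infty\lesssim1\quad\Longrightarrow\quad\sum_ib_ie_iu_iu_i^\top\text{ is minor}.\tag{18}$$

The operator bound is (11) for a single row. For the Frobenius bound, pair the matrix with a traceless $Z$ and use (10): $|\sum_ib_ie_iq_i(Z)|\le\sqrt n\|e\|_2\sqrt{4\delta}\|Z\|_F$.

**The point $\Gamma_0$:** Let $H=\Pi_{\mathcal V}(S-I)=\sum_iY_i$, where $Y_i=b_i\Pi_{\mathcal V}(u_iu_i^\top-I/n)$. Since $I\in\mathcal V$, the $Y_i$ are traceless. They are independent and centered, with $\|Y_i\|\le n/M$.

Let $(U_\alpha)$ be an orthonormal basis of the traceless part of $\mathcal V$. Completing it to an orthonormal basis of all symmetric matrices shows that $\sum_\alpha U_\alpha^2\preceq\frac{n+1}2I$. By (16),

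$$\sum_i\mathbb EY_i^2=\frac{2\sum_ib_i^2}{n(n+2)}\sum_\alpha U_\alpha^2\preceq\frac nMI .$$

As $n/M\le n^{-1/4}$, the matrix Bernstein inequality gives $\|H\|\le n^{-1/10}$. Expanding the fourth power and using $\operatorname{tr}(Y_iY_j)^2\le\operatorname{tr}Y_i^2Y_j^2$,

$$\mathbb E\operatorname{tr}H^4\le\sum_i\mathbb E\operatorname{tr}Y_i^4+3\operatorname{tr}\Big(\sum_i\mathbb EY_i^2\Big)^2\le4n(n/M)^2 .$$

By Markov's inequality, $\|H^2\|_F^2\le n\delta^2$ except with probability $4\varepsilon^{-1/2}n^{5/2}/M^2$.

Set $\Gamma_0=I-H$, $q_i^0=1-q_i(H)$ and $S_0=S(\Gamma_0)$. Since $\|H\|_F^2\le\|S-I\|_F^2\lesssim n\delta$, Equation (10) gives $\|q^0-1\|_2\lesssim\delta$. Let $\tau\le2$ calibrate $\Gamma_0$, and put $d_i=\beta_i(\Gamma_0)/b_i-1$. Each $d_i$ lies between $0$ and $\tau q_i^0-1$, and $\sum_ia_id_i=0$. Thus

$$\|d\|_2^2\le\sum_ia_id_i(\tau q_i^0-1)=\tau\sum_ia_id_i(q_i^0-1),$$

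and $\|d\|_2\lesssim\delta$. By (18) with $e_i=(1+d_i)/q_i^0-1$, the matrix $S_0-S$ is minor. Finally, $S-I-H\in\mathcal V^\perp$ and $\Gamma_0^{-1}=I+H+H^2\Gamma_0^{-1}$. So (a) holds with $G=S_0-S-H^2\Gamma_0^{-1}$.

**The point $\Gamma_1$:** Order the samples so that $a_1\ge a_2\ge\cdots$, and let $k=\lceil n\delta\rceil$. Append independent directions of weight zero until $k$ divides $m$, and cut the indices into consecutive blocks $B$ of size $k$. Let $a_B^-$ and $a_B^+$ be the smallest and largest weights in $B$. Telescoping gives

$$\sum_Bk(a_B^+-a_B^-)\le ka_1\le2\delta^2.\tag{19}$$

Draw independent chi variables $\chi_i$ with $n$ degrees of freedom, so that the $g_i=\chi_iu_i$ are standard Gaussian. This extra randomness is harmless, because the lemma only asserts existence. Define

$$Q_B=\sum_{i\in B}g_ig_i^\top,\qquad\tilde S=\sum_Ba_B^-Q_B .$$

Call $B$ *exceptional* if $\|Q_B\|>9n$ or if $\chi_i^2\notin[n/2,2n]$ for some $i\in B$. Since $k\le n$, this has probability at most $Ce^{-cn}$, and $\mathbb E\|Q_B\|^4\lesssim n^4$. The Cauchy–Schwarz and Markov inequalities let us assume

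$$\sum_{B\text{ exceptional}}ka_B^+(n+\|Q_B\|)^2\le\delta^2,\qquad\sum_ia_i(\chi_i^2/n-1)^2\le\delta^2.\tag{20}$$

For the second bound, note that the sum has mean $2/n$.

We have $\tilde S-S=\sum_ib_ie_iu_iu_i^\top$, where $e_i=a_B^-\chi_i^2/(na_i)-1$ for $i\in B$ with $a_i>0$. The exceptional blocks contribute a matrix of nuclear norm at most $\delta^2$. On the other blocks, $|e_i|\le1$ and $|e_i|\le(1-a_B^-/a_i)+|\chi_i^2/n-1|$. By (19) and (20), this part of $e$ has $\|e\|_2\lesssim\delta$. Hence $\tilde S-S$ is minor, and in particular $\tilde S\succ0$.

Let $\tilde\Gamma$ be the minimizer of $\ell_{\tilde S}$ on $\mathcal G$, and put $\tilde G=\tilde S-S-H^2\Gamma_0^{-1}$. Then $\tilde\Gamma^{-1}-\Gamma_0^{-1}\in\tilde G+\mathcal V^\perp$, so $J(\tilde\Gamma,\Gamma_0)=-\langle\tilde G,\tilde\Gamma-\Gamma_0\rangle$. As $\|\tilde G\|\le\frac14$ for large $n$, Equation (6) gives $J(\tilde\Gamma,\Gamma_0)\lesssim n\delta^2$.

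Let $F$ be spanned by the eigenvectors of $\tilde\Gamma$ whose eigenvalues $\mu$ have $|\log\mu|>\gamma/4$. By (4), the sum of $1+\mu$ over these eigenvalues is $O(n\delta^2)$. In particular, $\dim F\lesssim n\delta^2$.

Set $\sigma=\operatorname{tr}S_0/\operatorname{tr}\tilde S=1+O(\delta)$, $S_1=\sigma\tilde S$ and $\Gamma_1=\tilde\Gamma/\sigma$. The matrix

$$\Delta=(\sigma-1)S+\sigma(\tilde S-S)-(S_0-S)$$

is traceless and is a sum of three minor matrices. This proves (b) and the containment in (c).

**The subspace $F$ is $\delta^2$-spread:** For a unit $v\in\mathbb R^n$ let $\xi_B=v^\top Q_Bv/k$, and put $A_B=ka_B^+\le2\delta^2$. We first show that, for all such $v$,

$$\max_Ba_B^+\xi_B\lesssim1/n,\qquad\sum_BA_B\xi_B^2\lesssim1.\tag{21}$$

Apply the splitting principle to $(g_i^\top v)_i$ with $\theta=\delta$ and $\varsigma=2\delta/n$, giving each $i\in B$ the weight $a_B^+$. By (19) the total weight is at most $2$. Let $w_B$ and $w_B'$ be the averages of $f_i^2$ and $f_i'^2$ over $B$. Then

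$$\xi_B\le2w_B+2w_B',\qquad\sum_BA_Bw_B^2\lesssim1,\qquad\sum_BA_Bw_B'\lesssim\delta .$$

It follows that $A_B\xi_B\lesssim\sqrt{A_B}+\delta\lesssim\delta$, which gives the first bound in (21). For the second, use $\xi_B^2\le16w_B^2+4\xi_Bw_B'$ and $\xi_B\le9/\delta$ on non-exceptional blocks, and use (20) on the others.

Now condition on the matrices $(Q_B)_B$ alone. They determine $F$ whenever $\tilde S\succ0$, and they determine whether (21) and $\dim F\lesssim n\delta^2$ hold. Assume that all three conditions hold. Multiplying the $n\times k$ matrix with columns $(g_i)_{i\in B}$ on the right by an independent uniform orthogonal matrix changes neither its law nor $Q_B$. So for a fixed unit $v\in F$, the vectors $(g_i^\top v)_{i\in B}$ are conditionally independent and uniform on spheres of radii $\sqrt{k\xi_B}$ in $\mathbb R^k$.

For $x(v)=(g_i^\top v)_i$, Equation (21) gives $\mathbb E\|x(v)\|_4^4\le3\sum_BA_B\xi_B^2\lesssim1$. By (21) and concentration on products of spheres, we may take $\varsigma=C/n$. Since $\varsigma\dim F\lesssim\delta^2$, the splitting principle applies on $F$ with $\theta=\delta^2$. It fails with probability at most $e^{-cn\delta^2}=e^{-c\sqrt{\varepsilon n}}$.

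Finally, $\sqrt n\,u_i^\top v=(\sqrt n/\chi_i)g_i^\top v$. On non-exceptional blocks the factor $\sqrt n/\chi_i$ is at most $\sqrt2$, so the splitting carries over. On exceptional blocks we put the whole coordinate into $f'$, which by (20) adds at most $\delta$ to $\|f'\|_2$. Thus $F$ is $\delta^2$-spread. ∎
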